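# Observed Stability Is as Good as Worst-Case Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability bounds assume that a learning algorithm is insensitive to single examples on datasets that were never seen. We show that insensitivity on the observed sample and its subsamples is enough. The reason is an extension theorem. For any monotone norm of the leave-one-out influences, an explicit recursion makes the losses of any algorithm stable on *all* datasets, and leaves them unchanged wherever they were observed to be stable. For $\ell_p$ norms the stability constant grows by $2^{1/p}$, which is optimal. We deduce a two-sided generalization bound for every algorithm with bounded loss. The risk of the predictor trained on all the data is within $O\big(\sqrt{\ln(n/\delta)/n}+\hat\beta_n\ln(n/\delta)\big)$ of its leave-one-out error, where $\hat\beta_n$ is an observed root-mean-square influence. The bound has no prior and no complexity term, and both of its terms are optimal for $\delta\le 1/n$.

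## 1 Introduction

Mhammedi, Grünwald and Guedj [20] (MGG from now on) proposed that a generalization bound should reward an algorithm for being stable on the data it actually received. Their PAC-Bayesian bound has a term $\sqrt{V_n\cdot\mathrm{KL}/n}$, where $V_n$ compares the predictors learned from the full sample and from its halves. It also has a term $\mathrm{KL}/n$ and an irreducible term of order $1/\sqrt n$. Observed stability thus discounts the complexity but does not remove it. Later bounds in this line [12, 27] also retain a KL term.

Classical stability bounds [4, 11, 5, 21] have no complexity term. However, they assume stability on *every* dataset. This often fails, and even distribution-dependent versions cannot in general be verified from limited data [13]. This leaves a basic question: **does observed stability, by itself, give what worst-case stability gives?**

We show that it does. Theorem 3 extends any function that is stable on the subsamples of a dataset to one that is stable everywhere. Theorems that assume worst-case stability therefore have versions whose hypothesis refers only to the sample (Corollary 4).

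When stability means that the *largest* influence is small, this is a Lipschitz extension problem [19], well understood in differential privacy [24]. Our recursion is modeled on the one that Cummings and Durfee [6] gave for that case. But the largest influence is of order one for nearest neighbors and for high-dimensional least squares. What is small for these methods is the *average* influence. A bound on an average is not a metric Lipschitz condition, and the direct analog of the recursion can get stuck. We show that it never gets stuck if positive and negative influences are given separate budgets.

Our main bound (Theorem 5) combines this extension with an exponential inequality for leave-one-out sums. It holds for every algorithm, allows instability at some test points, and certifies the predictor trained on the whole sample. A special case is a PAC-Bayesian bound whose priors are trained on all but one example (Corollary 6).

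**Contents.** Section 2 gives the setting and a simplified bound, and Section 3 the main results. Section 4 has examples and Section 5 a matching lower bound. The main proofs are in Section 6.

## 2 Setting, Background, and a Simplified Bound

**Setting and Notation.** Let $n\ge3$ and let $Z_1,\dots,Z_n\in\mathcal Z$ be i.i.d. with law $\mathbf D$ and empirical measure $\mathbf D_n$. The loss $\ell_h(z)$ lies in $[0,1]$. For $T\subseteq[n]$, let $Z_T$ be the corresponding subsequence, and write $T-j$ for $T\setminus\{j\}$.

A learning algorithm measurably maps $Z_T$ to a distribution $P_T$ on hypotheses. It may be deterministic and may depend on the order of the data. We write $P_n:=P_{[n]}$ and
$$f(T,z):=\mathbb E_{h\sim P_T}[\ell_h(z)].$$
The risk, empirical error and leave-one-out error are
$$L(P_n):=\int f([n],z)\,\mathbf D(dz),\qquad L_n(P_n):=\frac1n\sum_i f([n],Z_i),\qquad L_n^{\rm loo}:=\frac1n\sum_i f([n]-i,Z_i).$$

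More generally, a *table* is any family of real measurable functions $f(T,z)$ of $(Z_T,z)$. Its vector of *influences* $\nabla f(T,z)\in\mathbb R^n$ has entries
$$\nabla_jf(T,z):=f(T,z)-f(T-j,z),$$
which vanish for $j\notin T$. A condition holds *everywhere* if it holds for all $T$, all $z$ and all possible values of the sample.

**Definition 1. [Observed Stability]** For $k\in[n]$, the set of *unstable test points* is
$$B_k:=\Big\{z:\ \tfrac1n\|\nabla f(T,z)\|_2^2>\tfrac1{k^2}\ \text{ for some } T \text{ with } |T|>n-k\Big\}.$$
The *observed stability* is $\hat\beta_n:=\min\{1/k: k\in[n],\ B_k=\emptyset\}$.

The sets $B_k$ increase with $k$, and $B_1=\emptyset$. They are determined by running the algorithm with at most $k$ examples deleted, and they do not involve $\mathbf D$. Taking $k=\max\{1,\lfloor\sqrt{n/(1+v)}\rfloor\}$ shows that
$$\|\nabla f(T,z)\|_2^2\le v\ \text{ for all } z \text{ and all } |T|>n-\sqrt n\quad\Longrightarrow\quad\hat\beta_n\le2\sqrt{\frac{1+v}n}.\tag{1}$$

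**Comparing Bounds.** Suppose that replacing one example changes the loss by at most $\gamma$ everywhere. Improving on [11, 5], Nguyen-Cung and Nguyen [21] showed that, with probability at least $1-\delta$,
$$|L(P_n)-L_n(P_n)|\le C\Big(\sqrt{\ln(e/\delta)/n}+\gamma\ln(e/\delta)\Big).\tag{2}$$
This is sharp [7]. Known relaxations of the hypothesis [16, 1, 28, 2] impose conditions under the unknown $\mathbf D$. Existing empirical Efron–Stein inequalities either retain an expectation over $\mathbf D$ [17] or assume worst-case bounds on first and second differences [18].

The following special case of Theorem 5 has no hypothesis of either kind.

**Corollary 2.** *Let $\delta\in(0,1)$ and $\varepsilon:=\ln(3\log_2(2n)/\delta)$. For every learning algorithm and every $\mathbf D$, with probability at least $1-\delta$,*
$$|L(P_n)-L_n^{\rm loo}|\le4\sqrt{\frac\varepsilon n}+\hat\beta_n\Big(162\,\varepsilon+80\sqrt{\varepsilon\ln n}\Big).\tag{3}$$

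For $\delta\le1/n$, the right-hand side has the form of (2) with $\hat\beta_n$ in place of $\gamma$. The supremum over datasets has become a maximum over subsamples of the observed one, and the largest influence has become a root mean square. In comparison with MGG, the irreducible $1/\sqrt n$ term remains and both KL terms are gone.

## 3 Main Results

Call a norm $N$ on $\mathbb R^n$ *monotone* if $N(x)\le N(y)$ whenever $|x_i|\le|y_i|$ for all $i$. Write $x_+$ and $x_-$ for the positive and negative parts of $x$.

Fix such a norm, a radius $r>0$, and a function $f:2^{[n]}\to\mathbb R$. Set $\tilde f(\emptyset):=f(\emptyset)$. For nonempty $T$, in order of increasing size, let $v(y)\in\mathbb R^n$ have entries $y-\tilde f(T-j)$ for $j\in T$ and zeros elsewhere. Define
$$I(T):=\{y\in\mathbb R: N(v(y)_+)\le r,\ N(v(y)_-)\le r\},\qquad \tilde f(T):=\text{the point of } I(T)\text{ nearest to } f(T).\tag{4}$$

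**Theorem 3. [Extension Theorem]** *Every $I(T)$ is a nonempty compact interval, so $\tilde f$ is well defined. Moreover:*

*(a) $N(\nabla\tilde f(T))\le2r$ for all $T$. If $N=\|\cdot\|_p$, the bound improves to $2^{1/p}r$.*

*(b) $\tilde f(T)$ depends only on the values $(f(T'))_{T'\subseteq T}$. It lies between their minimum and maximum, and is a 1-Lipschitz function of them in the supremum norm.*

*(c) If $N(\nabla f(T'))\le r$ for all $T'\subseteq T$, then $\tilde f(T)=f(T)$.*

*(d) For $N=\|\cdot\|_p$ and even $n$, no construction satisfying (c) achieves a constant smaller than $2^{1/p}$ in (a).*

We apply (4) to a table separately at each $z$. By (b), the result is again a table: it is measurable, and $\tilde f(T,z)$ involves no example outside $T$. It takes values in $[0,1]$ if $f$ does.

**Corollary 4. [Transfer Principle]** *Consider any statement about the sample and the realized values of a $[0,1]$-valued table. Suppose it holds with probability at least $1-\delta$ for each table satisfying $N(\nabla f)\le2r$ everywhere. Then for every such table $f$, stable or not, the following holds with probability at least $1-\delta$: if $N(\nabla f(T,z))\le r$ for all $T,z$ on the observed sample, then the statement is true of $f$.*

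*Proof.* Apply the hypothesis to $\tilde f$, using (a) and (b). On the event in question, $\tilde f=f$ by (c). ∎

The corollary does not assert that the algorithm is stable on other samples, so it is consistent with the impossibility result of [13]. It shows that this assertion is not needed.

**Theorem 5. [Main Bound]** *Let $\pi$ be a distribution on $[n]$, let $\delta\in(0,1)$, and put $\varepsilon_k:=\ln\frac3{\delta\pi(k)}$. For every learning algorithm and every $\mathbf D$, with probability at least $1-\delta$,*
$$|L(P_n)-L_n^{\rm loo}|\le\min_{k:\,\pi(k)>0}\left\{4\sqrt{\frac{\varepsilon_k}n}+\frac{81\,\varepsilon_k+40\sqrt{\varepsilon_k\ln n}}k+\mathbf D(B_k)+\mathbf D_n(B_k)\right\}.\tag{5}$$

Corollary 2 follows by taking $\pi$ uniform on the powers of two in $[n]$ and rounding $1/\hat\beta_n$ down to one of them.

**Unstable Test Points.** The only unobserved quantity on the right of (5) is $\mathbf D(B_k)$, which vanishes for $k\le1/\hat\beta_n$. Larger $k$ is useful for deterministic classifiers, which are typically unstable near their decision boundary. For the binary 0-1 loss, membership in $B_k$ does not depend on the label, so $\mathbf D(B_k)$ can be bounded from unlabeled data.

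**Leave-One-Out Priors.** MGG train their priors on half of the sample. We can instead use all but one example.

**Corollary 6.** *Let $\mathrm{COMP}_n:=\max_{|T|>n-\sqrt n}\sum_{j\in T}\mathrm{KL}(P_T\|P_{T-j})$. There is a universal constant $C$ such that, for every learning algorithm, with probability at least $1-\delta$,*
$$|L(P_n)-L_n(P_n)|\le C\sqrt{\frac{1+\mathrm{COMP}_n}n}\,\ln\frac n\delta.$$

*Proof.* By Pinsker's inequality, (1) applies with $v=\mathrm{COMP}_n/2$. The same inequality gives $|L_n^{\rm loo}-L_n(P_n)|\le\sqrt{\mathrm{COMP}_n/(2n)}$. Now use (3). ∎

Such sums of divergences were known to control the *expected* generalization gap [22, 10]. The high-probability PAC-Bayesian stability bounds of [25, 8] assume worst-case stability or differential privacy.

**Moderate Confidence.** For fixed $\delta$, transferring classical second-moment bounds gives small constants and no $\ln n$. It also gives a finite-sample guarantee for the jackknife. The proof is in Appendix A.

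**Proposition 7.** *Fix $v>0$ and $\delta\in(0,1)$.*

*(a) For every learning algorithm, with probability at least $1-\delta$: if $\|\nabla f(T,z)\|_2^2\le v$ for all $T,z$ on the observed sample, then*
$$|L(P_n)-L_n^{\rm loo}|\le\sqrt{\frac vn}+\sqrt{\frac{1/4+2v}{n\delta}}.$$

*(b) For every real statistic $f(T)$ of $Z_T$, bounded or not, there is a constant $\theta=\theta(f,v,\mathbf D)$ such that, with probability at least $1-\delta$: if $\|\nabla f(T)\|_2^2\le v$ for all $T$ on the observed sample, then $|f([n])-\theta|\le\sqrt{2v/\delta}$.*

## 4 Examples

Finding $B_k$ by exhaustive retraining takes $\sum_{i\le k}\binom ni$ runs. Any superset of $B_k$ may be used in (5), and one is often available directly.

**Least squares.** Let $Z_j=(x_j,y_j)$, with all inputs in $\{x\in\mathbb R^d:\|x\|^2\le d\}$. Let the loss be a $[0,1]$-valued, 1-Lipschitz function of the prediction. Write $\hat h_T$ for the unregularized least-squares fit and $\Sigma_T:=\sum_{j\in T}x_jx_j^\top$. Then
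$$\hat h_T-\hat h_{T-j}=\Sigma_T^{-1}x_j\,(y_j-x_j^\top\hat h_{T-j}).$$
Suppose that on the observed subsamples with $|T|>n-\sqrt n$, we have $\Sigma_T\succeq\lambda nI$ and the residuals in this formula are at most $R$ in absolute value. Then
$$\|\nabla f(T,z)\|_2^2\le R^2\,x^\top\Sigma_T^{-1}x\le\frac{R^2d}{\lambda n}.$$
For fixed $R$ and $\lambda$, (3) has width $\tilde O(n^{-1/2})$ even when $d$ is proportional to $n$. In that regime $L(P_n)-L_n(P_n)$ need not vanish, and (2) is vacuous. Nothing is assumed about the design distribution.

**Nearest neighbor.** For the 1-nearest-neighbor rule with ties broken by index, at most one deletion changes the prediction at a given point. Thus (1) holds with $v=1$ in every metric space, although individual influences can equal 1.

**Logistic regression.** Consider the learner in MGG's experiments, with $\|x\|\le1$, penalty $\lambda\|h\|^2/2$, and the summed logistic loss divided by $n$ on every subsample. By strong convexity, each deletion moves $\hat h_T$ by at most $1/(\lambda n)$. For the 0-1 loss, this gives
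$$B_k\subseteq\{(x,y):|\hat h_{[n]}^\top x|\le k/(\lambda n)\}.$$
So (5) certifies the deterministic classifier, with no randomization and no explicit dependence on the dimension.

## 5 Tightness of the Bound

The term $\sqrt{\ln(1/\delta)/n}$ is needed even for a constant algorithm. The next result, proved in Appendix B, shows that the second term of (3) and (5) is also of the right order when $\delta\le1/n$.

**Proposition 8.** *Let $n$ be even, $K:=\ln(1/\delta)\ge9$, and let $k$ be an integer with $K\le k\le\sqrt{nK/128}$. There is a learning problem for which empirical risk minimization satisfies, with probability at least $\delta$,*
$$B_k=\emptyset\qquad\text{and}\qquad L(P_n)-L_n^{\rm loo}\ge\frac K{256\,k}.$$

In this example the output is exactly constant under $k$ deletions. Reaching accuracy $1/\sqrt n$ in (5) therefore does require looking about $\sqrt n$ deletions deep.

It is also necessary to examine test points outside the sample. Let $\mathbf D$ be nonatomic. Consider an algorithm that has zero loss at all points when given fewer than $n$ examples. Given $n$ examples, it has zero loss on them and loss 1 elsewhere. All its losses at sample points vanish, so MGG's $V_n$ is zero, yet its risk is 1. Stability measured only at sample points cannot replace a complexity term.

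## 6 Detailed Analysis

We first prove the extension theorem. We then prove an exponential inequality for tables that are stable everywhere, and combine the two.

**Proof of Theorem 3.** We argue by induction on $|T|$. Assume that
$$N(\nabla\tilde f(T')_+)\le r\quad\text{and}\quad N(\nabla\tilde f(T')_-)\le r\qquad\text{for all } T'\subsetneq T.$$
By monotonicity of $N$, the two constraints in (4) define half-lines $(-\infty,M]$ and $[m,\infty)$, with $M$ and $m$ finite. We must show that $m\le M$.

If not, some $y$ violates both constraints. Put $a:=v(y)_+$ and $b:=v(y)_-$, so that $N(a)>r$ and $N(b)>r$. Take a vector of dual norm one whose inner product with $a$ is $N(a)$. Set to zero its negative entries and its entries outside the support of $a$. By monotonicity of $N$, the resulting vector $\alpha\ge0$ satisfies
$$\langle\alpha,a\rangle>r,\qquad\langle\alpha,x\rangle\le N(x_+)\quad\text{for all }x.$$
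Choose $\gamma\ge0$ for $b$ in the same way.

If $\alpha_i\gamma_j>0$, then $i$ and $j$ are distinct elements of $T$, and
$$a_i+b_j=\tilde f(T-j)-\tilde f(T-i)=\nabla_i\tilde f(T-j)-\nabla_j\tilde f(T-i).$$
Multiply by $\alpha_i\gamma_j$ and sum over $i,j$. The left side gives
$$\|\gamma\|_1\langle\alpha,a\rangle+\|\alpha\|_1\langle\gamma,b\rangle>r(\|\gamma\|_1+\|\alpha\|_1).$$
By the induction hypothesis, the right side gives
$$\sum_j\gamma_j\langle\alpha,\nabla\tilde f(T-j)\rangle+\sum_i\alpha_i\langle\gamma,-\nabla\tilde f(T-i)\rangle\le r(\|\gamma\|_1+\|\alpha\|_1).$$
This is a contradiction. Hence $I(T)=[m,M]$ is nonempty, and the induction continues.

(a) Use $N(x)\le N(x_+)+N(x_-)$. For $\ell_p$, use that $x_+$ and $x_-$ have disjoint supports.

(b) Both $m$ and $M$ are nondecreasing in $(\tilde f(T-j))_{j\in T}$ and commute with adding a constant to these values. Since $\tilde f(T)=\min\{M,\max\{m,f(T)\}\}$, induction shows that $\tilde f(T)$ has both properties as a function of $(f(T'))_{T'\subseteq T}$. It also maps the zero function to zero. These facts imply (b).

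(c) By induction, $\tilde f=f$ on the proper subsets of $T$. The hypothesis then gives $f(T)\in I(T)$.

(d) Let $u\in\{-1,1\}^n$ have sum zero. For nonempty $J\subseteq[n]$, let $f([n]\setminus J)$ be the mean $\bar u_J$ of $u$ over $J$. For $j\notin J$,
$$\nabla_jf([n]\setminus J)=\frac{\bar u_J-u_j}{|J|+1}.$$
By convexity, $\|t\mathbf 1-u\|_p\le\|\mathbf 1-u\|_p=2(n/2)^{1/p}$ for $|t|\le1$. So $\|\nabla f(T)\|_p\le r:=(n/2)^{1/p}$ for every proper subset $T$, and (c) forces $\tilde f=f$ there. By convexity and symmetry, any value $y$ at $[n]$ has $\|y\mathbf 1-u\|_p\ge\|u\|_p=2^{1/p}r$. ∎

**Definition 9. [ESI, 14, 20]** For $\eta>0$, write $X\trianglelefteq_\eta Y$ if $\mathbb E[e^{\eta(X-Y)}]\le1$.

By Markov's inequality, this implies $X\le Y+K/\eta$ with probability at least $1-e^{-K}$. The bound (2) requires every influence to be small, so we need the following mean-square version.

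**Lemma 10. [Leave-One-Out ESI]** *Let $X$ be a table such that, everywhere,*
$$|X|\le1,\qquad\int X(T,z)\,\mathbf D(dz)=0,\qquad\|\nabla X(T,z)\|_2\le\beta\sqrt n.$$
*Then for $0<\eta\le\min\{\frac18,\frac1{12n\beta}\}$,*
$$\sum_{i=1}^nX([n]-i,Z_i)\ \trianglelefteq_\eta\ 4\eta n+12\eta n^2\beta^2\ln n+1.$$

For online estimators [3, 20], one chains conditional inequalities along an ordering of the data. A leave-one-out sum has no such ordering. We instead delete examples at random, at rates that we steer by feedback. Working across many scales of deletion recalls [11, 5]. The cross term in (9) below is a discrete counterpart of the second-order trace term in Ramer's change-of-variables formula [23].

**Proof.** Put
$$g:=\eta X,\qquad\sigma:=\eta\beta\sqrt n,\qquad\rho:=\sigma\sqrt n\le\tfrac1{12},\qquad s_1:=4\eta\le\tfrac12,\qquad s_0:=s_1/n.$$

*Step 1: the rates.* For $s\in[s_0,s_1]$, define tables $U_s$ and $u_s$ by
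$$-\partial_sU_s=\frac2s(g-U_s)+\mathcal L_sU_s,\qquad U_{s_1}=0,\qquad u_s:=\frac2s(g-U_s)+U_s,\tag{6}$$
where
$$\mathcal L_sV(T):=-\sum_{j\in T}w_s(T,j)\,\nabla_jV(T),\qquad w_s(T,j):=1+u_s(T-j,Z_j).$$
The rates $w_s(T,j)$ involve $u_s$ only at proper subsets of $T$. Given the solution at those subsets, (6) is a linear differential equation for $U_s(T,z)$. It therefore has a unique solution, which is a measurable function of $(Z_T,z)$.

We claim that for all $T$, $z$ and $s$,
$$\int U_s(T,z)\,\mathbf D(dz)=0,\qquad|U_s|\le\eta,\qquad|g-U_s|\le\phi(s):=\eta\frac{s^2}{s_1^2}+2\rho s,\qquad\|\nabla U_s\|_2\le2\sigma.\tag{7}$$
At any given $T$, (7) implies
$$\int u_s(T,z)\,\mathbf D(dz)=0,\qquad|u_s|\le\tfrac12+4\rho+\eta\le1,\qquad\|\nabla u_s\|_2\le\tfrac2s\sigma+\big(\tfrac2s-1\big)2\sigma\le\tfrac{6\sigma}s.\tag{8}$$

We prove (7) by induction on $|T|$, suppressing $s$ and $z$ where convenient. By (8) for the proper subsets, $w_j:=w_s(T,j)\in[0,2]$. Put $W:=\sum_{j\in T}w_j$ and $c:=2/s+W$. We use the following consequence of variation of constants:

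> If $-x'=-cx+p$ on $[s_0,s_1]$, $\|x(s_1)\|\le\psi(s_1)$ and $\|p\|\le c\psi-\psi'$, then $\|x\|\le\psi$ throughout.

For $x=U_s(T,z)$, we have $p=\frac2sg(T)+\sum_jw_jU_s(T-j)$. This is centered in $z$, and $c$ does not depend on $z$, which gives the first claim. Also $|p|\le c\eta$, which gives the second.

For $x=(g-U_s)(T,z)$, we have
$$p=\sum_jw_j\,(g-U_s)(T-j)+\sum_jw_j\nabla_jg(T).$$
Thus $|p|\le W\phi+2\sqrt n\,\sigma=W\phi+2\rho=c\phi-\phi'$. Since $|x(s_1)|\le\eta\le\phi(s_1)$, the third claim follows.

For $x=\nabla U_s(T,z)$, use the identities, valid for distinct $i,j\in T$,
$$\nabla_jU(T)-\nabla_jU(T-i)=\nabla_iU(T)-\nabla_iU(T-j),\qquad w(T,j)-w(T-i,j)=\nabla_iu(T-j,Z_j).$$
Subtracting (6) at $T-i$ from (6) at $T$ gives
$$p=\frac2s\nabla g(T)+\sum_{j\in T}w_j\nabla U_s(T-j)-R,\qquad R_i:=\sum_{j\in T-i}\nabla_iu_s(T-j,Z_j)\,\nabla_jU_s(T-i,z).$$
By Cauchy–Schwarz and the induction hypothesis,
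$$\|R\|_2\le2\sigma\Big(\sum_{j\in T}\|\nabla u_s(T-j,Z_j)\|_2^2\Big)^{1/2}\le\frac{12\rho\sigma}s\le\frac\sigma s.$$
So $\|p\|_2\le3\sigma/s+2\sigma W\le2\sigma c$. This completes the proof of (7).

*Step 2: an identity.* Let $\Gamma_s(T):=\sum_{i\in T}U_s(T-i,Z_i)$. Abbreviate $U_i:=U_s(T-i,Z_i)$ and $u_i:=u_s(T-i,Z_i)$, with all sums running over $T$. Then $\nabla_j\Gamma_s(T)=U_j+\sum_{i\ne j}\nabla_jU_i$, and so
$$\mathcal L_s\Gamma_s(T)=-\sum_j(1+u_j)U_j+\sum_i(\mathcal L_sU_s)(T-i,Z_i)-\sum_{i\ne j}\nabla_iu_j\,\nabla_jU_i.$$
Equation (6) says that $\partial_sU_s+\mathcal L_sU_s=U_s-u_s$. Therefore
$$\partial_s\Gamma_s+\mathcal L_s\Gamma_s+\sum_ju_j=-\sum_ju_jU_j-\sum_{i\ne j}\nabla_iu_j\,\nabla_jU_i\ \ge\ -n\eta-\frac{12\rho^2}s,\tag{9}$$
where the inequality follows from (7), (8) and Cauchy–Schwarz.

*Step 3: random deletion.* Start from $T_{s_0}=[n]$ and delete each index at rate 1, independently of the others and of the data. Call the surviving set $T_s$, and let $F(s):=\mathbb E[e^{\Gamma_s(T_s)}]$. Then $F(s_1)=1$. All the quantities involved are bounded, so writing $T=T_s$,
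$$F'(s)=\mathbb E\Big[e^{\Gamma_s(T)}\partial_s\Gamma_s(T)+\sum_{j\in T}\big(e^{\Gamma_s(T-j)}-e^{\Gamma_s(T)}\big)\Big].$$
Given $T$ and $Z_{T-j}$, the variable $u_j$ has mean zero and $\Gamma_s(T-j)$ is fixed. We may therefore multiply $e^{\Gamma_s(T-j)}$ by $w_j=1+u_j\ge0$ without changing the expectation. Next,
$$w_j\,e^{\Gamma_s(T-j)}\ge w_j\,e^{\Gamma_s(T)}\big(1-\nabla_j\Gamma_s(T)\big).$$
Together with (9), this gives $F'(s)\ge-(n\eta+12\rho^2/s)F(s)$. Integrating from $s_0$ to $s_1$,
$$\mathbb E\big[e^{\Gamma_{s_0}([n])}\big]=F(s_0)\le\exp(4n\eta^2+12\rho^2\ln n).$$
Finally, (7) and $n\ge3$ give
$$\sum_ig([n]-i,Z_i)-\Gamma_{s_0}([n])\le n\phi(s_0)=\frac\eta n+8\rho\eta\le\eta.$$
Substituting $g=\eta X$ and $\rho=\eta n\beta$ proves the lemma. ∎

**Proof of Theorem 5.** Fix $k$ with $\pi(k)>0$ and write $K:=\varepsilon_k>1$. Define the tapered table
$$f^\circ(T,z):=\Big(1-\frac{n-|T|}k\Big)_+f(T,z).$$
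If $|T|\le n-k$, then $\nabla f^\circ(T,z)=0$. Otherwise $|\nabla_jf^\circ|\le|\nabla_jf|+1/k$. Hence, for $z\notin B_k$,
$$\|\nabla f^\circ(T,z)\|_2\le r:=2\sqrt n/k\qquad\text{for all }T\subseteq[n].$$

Let $\tilde f$ be the extension (4) of $f^\circ$, with the Euclidean norm and radius $r$. By Theorem 3, it is a $[0,1]$-valued table with $\|\nabla\tilde f\|_2\le\sqrt2\,r$ everywhere. It equals $f^\circ$ at every $z\notin B_k$. Writing $\tilde L(T):=\int\tilde f(T,z)\,\mathbf D(dz)$, we obtain
$$|L(P_n)-\tilde L([n])|\le\mathbf D(B_k),\qquad\Big|\tilde L([n])-\frac1n\sum_i\tilde L([n]-i)\Big|\le\frac{2\sqrt2}k,\tag{10}$$
$$\Big|L_n^{\rm loo}-\frac1n\sum_i\tilde f([n]-i,Z_i)\Big|\le\frac1k+\mathbf D_n(B_k).\tag{11}$$

Let $X(T,z):=\tilde L(T)-\tilde f(T,z)$. Both $X$ and $-X$ satisfy the hypotheses of Lemma 10 with $\beta=4\sqrt2/k$. Put $A:=4+12n\beta^2\ln n$ and choose $1/\eta:=\max\{8,\,12n\beta,\,\sqrt{nA/K}\}$. With probability at least $1-2e^{-K}$,
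$$\Big|\frac1n\sum_iX([n]-i,Z_i)\Big|\le\eta A+\frac K{\eta n}+\frac1n\le2\sqrt{\frac{AK}n}+12\beta K+\frac{9K}n\le4\sqrt{\frac Kn}+\frac{77K+40\sqrt{K\ln n}}k.$$
Adding (10) and (11), and using $1+2\sqrt2\le4K$, gives the expression in (5) for this $k$. Since $2e^{-K}\le\delta\pi(k)$, a union bound over $k$ finishes the proof. ∎

## 7 Conclusion and Future Work

An algorithm that is stable on the subsamples of its data agrees there with one that is stable on all data. Observed stability therefore yields risk certificates with no complexity term.

Three limitations remain. The term $\sqrt{\varepsilon\ln n}$ is harmless for $\delta\le1/n$ and absent from Proposition 7, but we have not removed it for intermediate $\delta$. Our irreducible term, unlike MGG's, does not shrink with the variance of the loss. Finally, the constants in (5) are large, and we have no efficient way to bound $B_k$ for a general black-box algorithm such as a deep network.

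## References

[1] K. Abou-Moustafa and C. Szepesvári. An exponential Efron–Stein inequality for $L_q$ stable learning rules. *ALT*, 2019.

[2] B. Avelin and L. Viitasaari. Concentration inequalities for leave-one-out cross validation. arXiv:2211.02478.

[3] A. Blum, A. Kalai and J. Langford. Beating the hold-out: bounds for K-fold and progressive cross-validation. *COLT*, 1999.

[4] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[5] O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

[6] R. Cummings and D. Durfee. Individual sensitivity preprocessing for data privacy. *SODA*, 2020.

[7] P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098.

[8] G. K. Dziugaite and D. Roy. Data-dependent PAC-Bayes priors via differential privacy. *NeurIPS*, 2018.

[9] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 1981.

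[10] V. Feldman and T. Steinke. Calibrating noise to variance in adaptive data analysis. *COLT*, 2018.

[11] V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.

[12] P. Grünwald, T. Steinke and L. Zakynthinou. PAC-Bayes, MAC-Bayes and conditional mutual information. *COLT*, 2021.

[13] B. Kim and R. F. Barber. Black-box tests for algorithmic stability. *Information and Inference*, 2023.

[14] W. Koolen, P. Grünwald and T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. *NeurIPS*, 2016.

[15] R. Kumar, D. Lokshtanov, S. Vassilvitskii and A. Vattani. Near-optimal bounds for cross-validation via loss stability. *ICML*, 2013.

[16] S. Kutin and P. Niyogi. Almost-everywhere algorithmic stability and generalization error. *UAI*, 2002.

[17] I. Kuzborskij and C. Szepesvári. Efron–Stein PAC-Bayesian inequalities. arXiv:1909.01931.

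[18] A. Maurer and M. Pontil. Empirical bounds for functions with weak interactions. *COLT*, 2018.

[19] E. J. McShane. Extension of range of functions. *Bulletin of the AMS*, 1934.

[20] Z. Mhammedi, P. Grünwald and B. Guedj. PAC-Bayes un-expected Bernstein inequality. *NeurIPS*, 2019.

[21] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.

[22] M. Raginsky, A. Rakhlin, M. Tsao, Y. Wu and A. Xu. Information-theoretic analysis of stability and bias of learning algorithms. *ITW*, 2016.

[23] R. Ramer. On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis*, 1974.

[24] S. Raskhodnikova and A. Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. *FOCS*, 2016.

[25] O. Rivasplata, E. Parrado-Hernández, J. Shawe-Taylor, S. Sun and C. Szepesvári. PAC-Bayes bounds for stable algorithms with instance-dependent priors. *NeurIPS*, 2018.

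[26] W. Rogers and T. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*, 1978.

[27] Y.-S. Wu, Y. Zhang, B.-E. Chérief-Abdellatif and Y. Seldin. Recursive PAC-Bayes. *NeurIPS*, 2024.

[28] X.-T. Yuan and P. Li. Exponential generalization bounds with near-optimal rates for $L_q$-stable algorithms. *ICLR*, 2023.

[29] J. Matoušek and J. Vondrák. *The Probabilistic Method*. Lecture notes, Charles University.

## Appendix A: Proof of Proposition 7

Let $\tilde f$ be the extension of $f$ with the Euclidean norm and $r=\sqrt v$. Then $\|\nabla\tilde f\|_2^2\le2v$ everywhere, and $\tilde f=f$ on the event in the statement.

(a) We use the classical covariance computation [26, 15]. Let $X(T,z):=\int\tilde f(T,\cdot)\,d\mathbf D-\tilde f(T,z)$ and $X_i:=X([n]-i,Z_i)$.

Fix $i\ne j$. The difference $X_i-\nabla_jX_i$ does not depend on $Z_j$, while $X_j$ is centered in $Z_j$. Hence $\mathbb E[X_iX_j]=\mathbb E[\nabla_jX_i\cdot X_j]$. The same argument in $Z_i$ gives $\mathbb E[X_iX_j]=\mathbb E[\nabla_jX_i\cdot\nabla_iX_j]$.

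Centering does not increase second moments, so
$$\mathbb E\Big[\Big(\sum_iX_i\Big)^2\Big]\le\frac n4+\sum_i\mathbb E\|\nabla\tilde f([n]-i,Z_i)\|_2^2\le n\Big(\frac14+2v\Big).$$
On the event in the statement, $L(P_n)-L_n^{\rm loo}$ differs from $\frac1n\sum_iX_i$ by at most $\sqrt{v/n}$. Chebyshev's inequality concludes.

(b) The variable $\tilde f([n])$ is bounded, since it lies within $n\sqrt{2v}$ of the constant $f(\emptyset)$. Each $\tilde f([n]-j)$ is independent of $Z_j$, so the Efron–Stein inequality [9] gives
$$\operatorname{Var}\tilde f([n])\le\mathbb E\|\nabla\tilde f([n])\|_2^2\le2v.$$
Take $\theta:=\mathbb E\tilde f([n])$ and apply Chebyshev's inequality. ∎

## Appendix B: Proof of Proposition 8

Let $F$ be the distribution function of $\mathrm{Bin}(n,1/2)$. For even $n$ and integers $0\le t\le n/8$, we have $F(n/2-t)\ge\frac1{15}e^{-16t^2/n}$ [29, Proposition 7.3.2].

Put $m:=\lfloor nK/(128k^2)\rfloor\ge1$ and $t:=mk$. Then
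$$\frac{nK}{256k}\le t\le\frac{nK}{128k}\le\frac n{128}.$$
Let $r_l:=n/2-t-lk$ for $0\le l\le m$. The product of the $m$ ratios $F(r_l)/F(r_{l-1})$ is at least $F(n/2-2t)\ge\frac1{15}e^{-64t^2/n}$. Hence some $r\in\{r_1,\dots,r_m\}$ satisfies
$$\frac{F(r)}{F(r+k)}\ge\frac1{15}e^{-64tk/n}\ge\frac1{15}e^{-K/2}.$$

Let $q:=F(r+k)\le1/2$ and $M:=\lceil1/q\rceil$. Take hypotheses $h\in[M]$, let $\mathbf D$ be uniform on $\{0,1\}^M$, and set $\ell_h(z):=z_h$. Every hypothesis has risk $1/2$, and the training error counts are independent $\mathrm{Bin}(n,1/2)$ variables.

Consider the event that one count is at most $r$ and all the others exceed $r+k$. Its probability is
$$MF(r)(1-q)^{M-1}\ge\frac{F(r)}{4q}\ge\frac1{60}e^{-K/2}\ge e^{-K}=\delta.$$
On this event, the same hypothesis is the unique empirical risk minimizer after any $k$ or fewer deletions. Thus $B_k=\emptyset$, and
$$L(P_n)-L_n^{\rm loo}\ge\frac12-\frac rn\ge\frac tn\ge\frac K{256k}.\qquad∎$$
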